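# Likelihood Ratio Based Upper Bounds for Bermudan Options: How Many Sample Paths Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic mesh and nearest neighbor methods bound the price of a Bermudan option from above using independent sample paths and the likelihood ratios between them. We consider all confidence bounds that use only these data and are valid in every model. For each Markov model with transition densities and each bounded payoff, we determine up to a polynomial how many paths such a bound needs. The answer is expressed by a foresight price $F(\kappa)$. This is the value of the option to a holder who knows in advance where the process will go if its next transition has information density above $\log\kappa$. We construct an estimator which attains $F(\kappa)$ with a number of paths linear in $\kappa$. We prove that no valid bound from $M$ paths improves on $F(\kappa)$, for a $\kappa$ polynomial in $M$, the number of dates and the inverse accuracy. If marginal densities and accurate candidate continuation functions are also supplied, order $\sqrt\kappa$ paths suffice. For a fixed number of dates and concentrated information densities, this exponent is optimal among bounds that tolerate small errors in the densities.

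*Keywords*: Bermudan option; stochastic mesh; likelihood ratio; confidence bound; information relaxation.

*Subject Classification*: 65C05, 60G40, 91G60

## 1. Introduction

A Bermudan option lets its holder choose one of finitely many dates at which to collect a payoff. When the payoff depends on many assets or interest rates, the price is computed by simulation and reported as a confidence interval. The lower end of the interval is easy to justify, since any exercise rule can be evaluated on fresh paths. The upper end is a statement about all exercise rules at once, and it is the subject of this paper.

Let $X_0=x_0,X_1,\dots,X_T$, $T\ge2$, be a Markov chain under the pricing measure, with transition densities $f_l(x,y)$. The discounted payoffs $g_l$ take values in $[0,1]$ throughout. The price is $V_0=\sup_\tau\mathbb E[g_\tau(X_\tau)]$, where $\tau$ ranges over stopping times. It equals $V_0(x_0)$ in the recursion

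$$V_T=g_T,\qquad V_l(x)=\max\{g_l(x),\ \mathbb E[V_{l+1}(X_{l+1})\mid X_l=x]\}.$$

Broadie and Glasserman [1997] obtained an upper biased estimator from a random tree, whose size is exponential in $T$. Their stochastic mesh (Broadie and Glasserman [2004]) uses $M$ independent paths $X^{(1)},\dots,X^{(M)}$ instead, and lets each node borrow the successors of other nodes. Agarwal and Juneja [2015] restricted the borrowing to nearest neighbors, with the weights

$$r_l^{ij}=\frac{f_l(X_l^{(i)},X_{l+1}^{(j)})}{f_l(X_l^{(j)},X_{l+1}^{(j)})}.\tag{1}$$

They related the error of their lower biased estimator to the budget and the dimension. For the upper estimator they considered only the sign of the bias. Belomestny *et al.* [2020] bounded the error of a mesh with average density weights in terms of a second moment of the likelihood ratios. Their complexity bound for continuous exercise has an exponent that grows with the dimension. For a single expectation, Chatterjee and Diaconis [2018] showed that the logarithm of the likelihood ratio governs the sample size of importance sampling.

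These results concern particular estimators. Wu and Rus [2026] recently characterized what any valid method can certify from paths without densities: it must allow the holder complete foresight from the first nonatomic history onward. Likelihood ratios remove this obstacle as $M\to\infty$. We ask how much foresight they remove for a given $M$, in a given model and for a given payoff. Our main contributions are:

1. A foresight price $F(\kappa)$, which decreases to $V_0$, and a valid upper confidence bound that comes within $\epsilon$ of it using the ratios (1) and $\kappa\cdot\mathrm{poly}(T,1/\epsilon)$ paths (Theorem 1).
2. A converse for all bounds that use these data and are valid in every model (Theorem 2). It holds for each model and payoff separately, with no smoothness, margin or moment assumption. Thus one estimator is, on every instance, within a polynomial of the best such bound designed for that instance.
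3. A square root law when marginal densities are available. Given accurate candidate functions, $\sqrt\kappa\cdot\mathrm{poly}(T,1/\epsilon)$ paths suffice (Theorem 3). For fixed $T$ and concentrated information densities, the exponent is optimal among bounds that tolerate small density errors (Theorem 4).

The converses concern methods based on independent whole paths. They do not apply to methods that restart the simulation from chosen states, such as those of Andersen and Broadie [2004] or Goldberg and Chen [2018].

Section 2 presents the foresight price and the estimator, and Sec. 3 determines the number of paths. Section 4 contains examples and Sec. 5 concludes. The proofs are in Appendix A.

## 2. Option Pricing with Truncated Likelihood Ratios

A *model* is a Markov chain on standard Borel spaces whose transitions have densities with respect to some $\sigma$-finite reference measures. Each state carries an observed *label* in $\mathbb R^d$, and the payoffs are functions of the label. In applications the label is the state itself.

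Let $\mu_l$ be the law of $X_l$, and put

$$\rho_l(x,y)=\frac{f_l(x,y)}{\int f_l(x',y)\,\mu_l(dx')}.$$

This is the density of $(X_l,X_{l+1})$ with respect to $\mu_l\otimes\mu_{l+1}$. The variable $\log\rho_l(X_l,X_{l+1})$ is called the information density, and its mean is the mutual information between the two dates. After discarding null sets of states, $\rho_l$ is finite and, for all $x$ and $y$,

$$\int\rho_l(x,y)\,\mu_{l+1}(dy)=\int\rho_l(x,y)\,\mu_l(dx)=1.\tag{2}$$

Inside a probability, $\rho_l$ stands for $\rho_l(X_l,X_{l+1})$. Norms of functions of $X_l$ are taken in $L^1(\mu_l)$ or $L^2(\mu_l)$.

**Definition 1.** A *certificate* of level $\delta\in(0,1)$ is a measurable function $U$ of the labels along $M$ independent paths and of all the ratios (1), such that $\mathbb P(U<V_0)\le\delta$ in every model.

A certificate may depend on the payoff and may be designed for one model, but it must stay valid in the others. Leaving the reference measure unspecified is the usual way to separate Monte Carlo from analytical integration (Kong *et al.* [2003]). The estimator of Agarwal and Juneja [2015] and the average density mesh are both functions of these data.

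### 2.1. *The foresight price*

Let $H=(H_0,\dots,H_{T-1})$, where $H_l$ is a measurable set of transitions from date $l$ to date $l+1$. Put

$$p_l(x)=\mathbb P\big((x,X_{l+1})\in H_l\mid X_l=x\big).$$

Let $K_l(x,\cdot)$ be the transition law conditioned on this event, or the unconditioned law if $p_l(x)=0$. A *script* from $x$ at date $l$ is a path $z_l=x,z_{l+1},\dots,z_T$ drawn with the kernels $K$. We write $\mathbb E_x^K$ for expectation over it.

Now generate the process as follows. The holder is shown a script. At date $l$, with probability $p_l(X_l)$, the process moves to the next state of the script and the script is kept. Otherwise the process makes a transition conditioned to lie outside $H_l$, and the holder is shown a new script from the new state. By induction, given $X_0,\dots,X_l$, the remaining script has the law of a script from $X_l$. Hence $X$ has its original law.

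The holder's value function is given by $W_T(z)=g_T(z_T)$ and

$$W_l(z)=\max\{g_l(z_l),\ p_l(z_l)W_{l+1}(z)+A_l(z_l)\},\tag{3}$$

where

$$A_l(x)=\mathbb E\big[1_{H_l^c}(x,X_{l+1})\,u_{l+1}(X_{l+1})\mid X_l=x\big],\qquad u_l(x)=\mathbb E^K_x[W_l].$$

We call $F(H)=u_0(x_0)$ the *foresight price*. It is an information relaxation in the sense of Brown *et al.* [2010]. The holder may ignore the script, so $F(H)\ge V_0$, with equality when the sets are empty.

For $\kappa\ge1$, we write $F(\kappa)$ when $H_l=\{\rho_l>\kappa\}$. This holder knows the destination of a transition with large information density, but does not know whether such a transition will occur.

**Lemma 1.** *For any $H$ and $H'$,*

$$F(H)\le F(H')+2\sum_{l<T}\mathbb P\big((X_l,X_{l+1})\in H_l\setminus H_l'\big).$$

*In particular, $F(\kappa)$ is nonincreasing and tends to $V_0$ as $\kappa\to\infty$.*

### 2.2. *Upper estimator*

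A sample path does not come with a script. However, a run of transitions in $H$ is the beginning of one. We correct for the random length of the run by a telescoping sum, as in Rhee and Glynn [2015].

Take candidate functions $\hat p_l$, with values in $[0,1]$, and $\hat A_l$, bounded, and put $\hat p_T=\hat A_T=0$. Along a path, set $\hat W^n_{n+1}=0$ and

$$\hat W_l^n=\min\Big\{1,\ \max\big\{g_l(X_l),\ \hat p_l(X_l)\hat W_{l+1}^n+\hat A_l(X_l)\big\}\Big\},\qquad l\le n\le T.$$

With $0/0=0$, define

$$\xi_l=\sum_{n=l}^T\Delta_{l,n}\prod_{k=l}^{n-1}1_{H_k}(X_k,X_{k+1}),\qquad \Delta_{l,n}=\frac{\hat W_l^n-\hat W_l^{n-1}}{\prod_{k=l}^{n-1}\hat p_k(X_k)}.\tag{4}$$

The step of the recursion at date $k$ is nondecreasing and has Lipschitz constant $\hat p_k(X_k)$. Therefore $0\le\Delta_{l,n}\le1$ and $0\le\xi_l\le T-l+1$, however small the denominators are. Define the residuals

$$e_l(x)=\hat A_l(x)-\mathbb E\big[1_{H_l^c}(x,X_{l+1})\,\xi_{l+1}\mid X_l=x\big],\qquad e_l'=\hat p_l-p_l.$$

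**Lemma 2.** *We have*

$$|\mathbb E[\xi_0]-F(H)|\le\sum_{l<T}\big(\|e_l\|_1+T^2\|e_l'\|_1\big).$$

*All residuals vanish if $\hat p=p$ and $\hat A=A$.*

The following algorithm learns both the sets and the candidates. Its parameters are $\eta\in(0,1]$ and an integer $m\ge1/\eta$.

*Step 1.* Generate $T+1$ independent batches of $m$ paths, numbered $0,\dots,T$.

*Step 2.* For $l=T-1,\dots,0$, with all sums over batch $l$, put

$$w_l(x,y)=\frac{f_l(x,y)}{\sum_k f_l(X_l^{(k)},y)},\qquad H_l=\{w_l>\eta\},$$

where $w_l=\infty$ if the denominator vanishes. Let $\bar w_l$ equal $w_l$ outside $H_l$ and zero on $H_l$. Set

$$\hat p_l(x)=\Big(1-\sum_j\bar w_l(x,X_{l+1}^{(j)})\Big)^+,\qquad \hat A_l(x)=\sum_j\bar w_l(x,X_{l+1}^{(j)})\,\xi_{l+1}(X^{(j)}).$$

*Step 3.* Let $\hat V$ be the average of $\xi_0$ over batch $T$. Return $U^*=\hat V+2T^3\sqrt\eta/\delta$.

These functions are evaluated only at sampled states, where they are determined by the payoffs and the ratios (1). The number of arithmetic operations is polynomial in $m$ and $T$.

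**Theorem 1.** *Let $\kappa\ge1$ and $\epsilon,\delta\in(0,1)$. Take $\eta=(\epsilon\delta/(8T^3))^2$ and $m=\lceil8T\kappa/(\eta\epsilon)\rceil$. Then $U^*$ is a certificate of level $\delta$ which uses $O(\kappa T^8\epsilon^{-3}\delta^{-2})$ paths. In every model,*

$$\mathbb E\big[(U^*-F(\kappa))^+\big]\le\epsilon.$$

## 3. Optimal Number of Sample Paths

### 3.1. *With likelihood ratios alone*

Our main result is that no certificate can do much better, in any model.

**Theorem 2.** *There is a universal constant $C_0$ with the following property. Let $U$ be a certificate of level $\delta$ based on $M\ge2$ paths. Let $0<\epsilon\le1/2$ and $\kappa\ge C_0(MT/\epsilon)^{10}$. Then, in every model,*

$$\mathbb P\big(U<F(\kappa)-2\epsilon\big)\le\delta+3\epsilon.$$

**Corollary 1.** *Let $\delta+3\epsilon<1/2$. Suppose that, in a given model, some certificate of level $\delta$ based on $M\ge2$ paths is at most $v$ with probability at least $1/2$. Then in that model the certificate of Theorem 1, with $\kappa=C_0(MT/\epsilon)^{10}$, satisfies $\mathbb E[(U^*-v)^+]\le3\epsilon$.*

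Indeed, Theorem 2 forces $F(\kappa)\le v+2\epsilon$. So the number of paths needed to certify a price is polynomially related to the threshold $\kappa$ at which $F(\kappa)$ comes close to $V_0$. The dimension enters only through this threshold.

**Remark 1.** The proof constructs a finite model whose price is at least $F(\kappa)-2\epsilon$ and whose likelihood ratios on a typical sample are exactly those of the given model. Independent resampling of the states, which suffices when there are no densities, does not preserve the normalization of the transition probabilities. Making this error negligible by sampling more states would multiply their number at every date. Lemma A.1 preserves normalization exactly while increasing the number of states only additively. This gives the polynomial dependence on $T$.

### 3.2. *With marginal densities*

In many models the marginal densities, and hence $\rho_l$, can be computed at least approximately. Suppose that the ratios (1) are replaced by the numbers $R_l^{ij}=R_l(X_l^{(i)},X_{l+1}^{(j)})$, where $R_l\ge0$ and

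$$\iint|R_l-\rho_l|\,d\mu_l\,d\mu_{l+1}\le\theta,\qquad l<T.\tag{5}$$

A function $U$ of the labels and these numbers is a *$\theta$-tolerant certificate* of level $\delta$ if $\mathbb P(U<V_0)\le\delta$ for every model and every $R$ satisfying (5).

Fix $\kappa\ge1$, and let $H_l=\{R_l>\kappa\}$. Let $\hat p_l$ and $\hat A_l$ be functions of the label with values in $[0,1]$, fixed before the $M\ge2$ paths are drawn. If all $R_l\le\kappa$, one can take $\hat p_l=0$ and let $\hat A_l$ be any approximation of the continuation value.

By Lemma 2, we need only the norms of the residuals. We estimate them by multiplying the residual observed on a path by a residual borrowed from another path. With $I_l^{ij}=1\{R_l^{ij}\le\kappa\}$, put

$$S_l(a,\phi)=\frac1{M(M-1)}\sum_{i\ne j}\big(a(X_l^{(i)})-I_l^{ii}\phi(X^{(i)})\big)\big(a(X_l^{(i)})-R_l^{ij}I_l^{ij}\phi(X^{(j)})\big).$$

Statistics of this form are classical in specification testing (Zheng [1996]). The square root gain is familiar from testing discrete distributions (Paninski [2008]). Let $\gamma=(\theta+\sqrt\kappa/M)^{1/2}$ and

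$$U^\circ=\frac1M\sum_i\xi_0(X^{(i)})+\sum_{l<T}\Big(\sqrt{S_l(\hat A_l,\xi_{l+1})^+}+T^2\sqrt{S_l(1-\hat p_l,1)^+}\Big)+\frac{7T^3\gamma}{\delta}.\tag{6}$$

**Theorem 3.** *For every choice of candidates, $U^\circ$ is a $\theta$-tolerant certificate of level $\delta$. If $R=\rho$, then*

$$\mathbb E\big[(U^\circ-F(\kappa))^+\big]\le2\mathcal R+\frac{14T^3\gamma}{\delta},\qquad\mathcal R=\sum_{l<T}\big(\|e_l\|_2+T^2\|e'_l\|_2\big).$$

For $\theta=0$, the sampling term is of order $\kappa^{1/4}M^{-1/2}$. We prove that $M\approx\sqrt\kappa$ is the true threshold under the following assumption.

**Assumption 1.** The number $T$ is fixed. We have a sequence of models, labeled by their states, together with payoffs and sample sizes $M\to\infty$. For $1\le l<T$,

$$\frac{\log\rho_l(X_l,X_{l+1})}{\log M}\longrightarrow\alpha_l\in[0,\infty]\setminus\{2\}\quad\text{in probability}.$$

Let $F^*=F(H)$, where $H_l$ contains all transitions if $\alpha_l>2$, and is empty otherwise and for $l=0$. This holder sees ahead across every run of dates with $\alpha_l>2$.

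**Theorem 4.** *Suppose that Assumption 1 holds and that the data are generated with $R=\rho$. Fix $\theta>0$ and $\delta\in(0,1)$.*

*(a) For every $\epsilon>0$, every sequence of $\theta$-tolerant certificates of level $\delta$ satisfies $\limsup\mathbb P(U<F^*-\epsilon)\le\delta$.*

*(b) Let $\kappa=M^{2-\beta}$ with $\beta>0$ small enough, and take $\hat p=p$ and $\hat A=A$. Then $\limsup\mathbb E[(U^\circ-F^*)^+]\le14T^3\sqrt\theta/\delta$.*

The gap between (a) and (b) vanishes as $\theta\to0$.

## 4. Examples

The following examples are analytical. We report no numerical experiments.

**Example 1 (The average density mesh is not polynomially optimal).** Let $X_1$ be uniform on a circle of length one, and let $X_2=(B,Y)$, where $B\in\{0,1\}$ is an independent fair coin. If $B=0$, then $Y$ is uniform on the circle. If $B=1$, it is uniform on the arc of length $a<1$ starting at $X_1$. Let $g_0=0$, $g_1=1/2$ and $g_2=B$.

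Here $\rho_1=1$ when $B=0$ and $\rho_1=1/a$ when $B=1$. A script does not reveal $B$, so $F(1)=V_0=1/2$. The number of paths in Theorem 1 is therefore independent of $a$. In contrast, with probability at least $1-M^2a$ the sampled arcs are disjoint. The average density mesh then estimates the continuation value on path $i$ by $B^{(i)}$, and its price is close to $3/4$ for large $M$.

**Example 2 (Many assets).** Consider a nondegenerate $d$-asset Black–Scholes model with equally spaced dates. After an invertible change of variables, $X$ is a standard Gaussian random walk, and

$$\log\rho_l=\frac d2\log(l+1)-\frac{|X_{l+1}-X_l|^2}{2}+\frac{|X_{l+1}|^2}{2(l+1)}.\tag{7}$$

Fix $T$ and let $d\to\infty$. The last two terms together are $O(\sqrt d)$ in probability. For $M=\lceil s^{d/4}\rceil$ with a noninteger $s>1$, Assumption 1 holds with $\alpha_l=2\log(l+1)/\log s$.

If $s>T$, then $F^*=V_0$. If $s<T$, then $F^*$ is the value with complete foresight from date $\lfloor s\rfloor$. This can exceed $V_0$ by a constant. For instance, let $g_T$ indicate that the first coordinate is positive, let $g_{T-1}=1/2$, and let the earlier payoffs vanish. Then $F^*=3/4>V_0$, and $V_0$ does not depend on $d$. The threshold for tolerant certificates is thus $T^{d/4}$ on the exponential scale.

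The average density weights $w_{ij}=r^{ij}/\sum_kr^{kj}$ need the square of this number. At the last transition, (2) gives $\mathbb E[1-w_{jj}]\le\mathbb E[\min(1,M/\rho_{T-1})]$. For $M\le s^{d/2}$ with $s<T$, this tends to zero. Since the columns of $w$ sum to one, the mesh then asymptotically replaces the last continuation value by the realized payoff.

**Example 3 (Many dates).** Let $X_l=B_{l/T}$ for a Brownian motion $B$ in $\mathbb R^d$, and let $g_l=g(l/T,\cdot)$ with $g$ continuous. Fix $d>40$ and let $T\to\infty$. With probability tending to one, all standardized increments have squared length at most $3\log T$. By (7), we then have $\rho_l>T^{d/2-2}$ for all $l\ge T/\log T$.

The holder can wait until that date and then trust the script. Hence $F(T^{d/2-2})\to\mathbb E[\sup_{t\le1}g(t,B_t)]$. By Theorem 2, a certificate with $2\le M\le T^{d/20-2}$ paths falls below this value by a fixed margin with limiting probability at most $\delta$. So an exponent growing with $d$, as in Belomestny *et al.* [2020], is unavoidable for certificates that use one-step ratios on the exercise grid.

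## 5. Conclusions and Directions for Further Research

The foresight price describes, up to a polynomial in the number of paths, what independent paths and likelihood ratios can certify in every model. With marginal densities and accurate candidates, the exponent is exactly one half in the setting of Theorem 4.

The exponent $10$ in Theorem 2 and the powers of $T$ have not been optimized. We do not know whether Theorem 4(a) holds with $\theta=0$, or what replaces it without Assumption 1. Theorem 3 verifies candidates but does not construct them. It would be useful to know in which models they can also be learned from order $\sqrt\kappa$ paths.

## Appendix A

**Proof of Lemma 1.** Let $\mathcal C$ be the class of nondecreasing, convex, 1-Lipschitz functions. With primes referring to $H'$, put

$$D_l(x)=\sup_{\varphi\in\mathcal C}\big(\mathbb E_x^K[\varphi(W_l)]-\mathbb E_x^{K'}[\varphi(W_l')]\big)\ge0.$$

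Fix $l$, $x$ and $\varphi\in\mathcal C$. Let $Y$ be a successor of $x$. Let $\zeta$ and $\zeta'$ be the values of $W_{l+1}$ and $W'_{l+1}$ on the respective scripts from $Y$. For an event $S$ determined by $Y$, put

$$\Lambda(S,\zeta)=\mathbb E\big[\varphi\big(\mathbb P(S)\zeta+\mathbb E[\zeta1_{S^c}]\big)\mid S\big],$$

with $\Lambda(S,\zeta)=\varphi(\mathbb E\zeta)$ if $\mathbb P(S)=0$. For $S=\{(x,Y)\in H_l\}$, this is the mean of $\varphi$ at the continuation value in (3).

We claim that for $S_0\subset S$,

$$\Lambda(S_0,\zeta)\le\Lambda(S,\zeta)\le\Lambda(S_0,\zeta)+2\mathbb P(S\setminus S_0).\tag{A.1}$$

This is immediate if $S_0$ or $S\setminus S_0$ is null. Otherwise let $b=\mathbb P(S_0)/\mathbb P(S)$, $c=\mathbb E[\zeta1_{S^c}]$ and $\bar\zeta=\mathbb E[\zeta\mid S\setminus S_0]$. Then

$$\mathbb P(S_0)\zeta+\mathbb E[\zeta1_{S_0^c}]=b\,(\mathbb P(S)\zeta+c)+(1-b)(\mathbb P(S)\bar\zeta+c),$$

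and Jensen's inequality gives the first inequality. For the second, recall that $\zeta\in[0,1]$. Changing the conditioning in $\Lambda(S,\zeta)$ from $S$ to $S_0$ costs at most $(1-b)\mathbb P(S)=\mathbb P(S\setminus S_0)$. Changing the argument of $\varphi$ costs at most the same amount.

Next, if $\mathbb P(S)>0$, the function $t\mapsto\varphi(\mathbb P(S)t+c)/\mathbb P(S)$ belongs to $\mathcal C$, and so does the identity. Hence

$$\Lambda(S,\zeta)-\Lambda(S,\zeta')\le\mathbb E[D_{l+1}(Y)1_S]+\mathbb E[D_{l+1}(Y)1_{S^c}],$$

which also holds for null $S$. Use (A.1) to pass from $H_l$ to $H_l\cap H_l'$ and then to $H_l'$. The class $\mathcal C$ is closed under composition with $\max\{g_l(x),\cdot\}$, so

$$D_l(x)\le\mathbb E[D_{l+1}(Y)]+2\mathbb P\big((x,Y)\in H_l\setminus H_l'\big).$$

Iterating from $D_T=0$ proves the inequality. The last assertion follows by taking nested sets and then empty $H'_l$. $\square$

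**Proof of Lemma 2.** Write $v_l(x)=\mathbb E[\xi_l\mid X_l=x]$, $\hat W_l=\hat W_l^T$ and $\sigma=\sum_k\|e'_k\|_1$. The transition kernel restricted to $H_k$ is $p_kK_k$. Thus

$$v_l(x)=\sum_{n=l}^T\mathbb E_x^K\Big[\Delta_{l,n}\prod_{k=l}^{n-1}p_k\Big],\qquad\mathbb E_x^K[\hat W_l]=\sum_{n=l}^T\mathbb E_x^K\Big[\Delta_{l,n}\prod_{k=l}^{n-1}\hat p_k\Big].\tag{A.2}$$

The two products differ by at most $\sum_kp_l\cdots p_{k-1}|e'_k|$. Moreover,

$$\mathbb E_x^K[p_l\cdots p_{k-1}|e_k'|]\le\mathbb E\big[|e_k'(X_k)|\mid X_l=x\big].$$

Hence $\|v_l-\mathbb E^K[\hat W_l]\|_1\le(T-l)\sigma$.

Let $d_l(x)=\mathbb E_x^K|\hat W_l-W_l|$, so that $d_T=0$. The two recursions give

$$|\hat W_l-W_l|\le p_l|\hat W_{l+1}-W_{l+1}|+|e_l'|+|\hat A_l-A_l|,$$

$$|\hat A_l-A_l|\le|e_l|+\mathbb E\big[1_{H_l^c}\big(|v_{l+1}-\mathbb E^K[\hat W_{l+1}]|+d_{l+1}\big)\mid X_l\big].$$

The contributions of $d_{l+1}$ on $H_l$ and on its complement add up to its full mean. Therefore

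$$\|d_l\|_1\le\|d_{l+1}\|_1+\|e_l\|_1+\|e_l'\|_1+(T-l-1)\sigma.$$

Summing over $l$ gives

$$|\mathbb E[\xi_0]-F(H)|\le\sum_l\|e_l\|_1+\big(1+T(T+1)/2\big)\sigma,$$

and $1+T(T+1)/2\le T^2$. For exact candidates, $\hat W_l=W_l$. Then (A.2) gives $v_l=u_l$, so the residuals vanish. $\square$

**Proof of Theorem 1.** Condition on batches $l+1,\dots,T-1$ and on the date-$l$ states of batch $l$. This fixes $H_l$ and the function $\xi_{l+1}$. For each $x$, the terms of $\hat A_l(x)$ are conditionally independent. Integrating against the reference measure, the sum of their means is

$$\int\bar w_l(x,y)v_{l+1}(y)\sum_jf_l(X_l^{(j)},y)\,dy=\int1_{H_l^c}(x,y)v_{l+1}(y)f_l(x,y)\,dy.$$

So $e_l(x)$ has mean zero. Since $\bar w_l^2\le\eta\bar w_l$, the same calculation bounds its variance by $\eta T^2$. Replacing $\xi_{l+1}$ by one gives $\mathbb E|e_l'(x)|\le\sqrt\eta$, because taking a positive part can only reduce this error. Lemma 2 now yields, for the random sets $H$ of the algorithm,

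$$\mathbb E|\hat V-F(H)|\le(T^2+T^3)\sqrt\eta+\frac{T+1}{2\sqrt m}\le2T^3\sqrt\eta.$$

As $F(H)\ge V_0$, Markov's inequality shows that $U^*$ has level $\delta$.

Let $(X_l^{(0)},Y)$ be a transition independent of the batch, and put $b_k=\rho_l(X_l^{(k)},Y)$. If this transition lies in $H_l$, then $b_0/\sum_{k=0}^mb_k\ge\eta/2$. Let $\mathbb E_0$ refer to the law under which $Y\sim\mu_{l+1}$ is independent of all $m+1$ starting points. The $b_k$ are exchangeable under this law, so

$$\mathbb P\big((X_l^{(0)},Y)\in H_l,\ b_0\le\kappa\big)\le\frac2\eta\,\mathbb E_0\Big[b_01\{b_0\le\kappa\}\frac{b_0}{\sum_kb_k}\Big]\le\frac{2\kappa}{\eta(m+1)}.$$

By Lemma 1,

$$\mathbb E[(U^*-F(\kappa))^+]\le\frac{4T^3\sqrt\eta}{\delta}+\frac{4T\kappa}{\eta m}\le\epsilon.\qquad\square$$

For Theorem 2 we need a refinement of the Carathéodory–Tchakaloff theorem (see Bayer and Teichmann [2006]). That theorem preserves $N$ integrals with about $N$ atoms. With $n$ further atoms, we also lose little in the mean of a given test on $M$ independent samples. Spare dimensions are used in a related way in the rounding method of Bansal [2019].

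**Lemma A.1.** *Let $\nu$ be a probability measure on $E$. Let $\psi:E\to\mathbb R^N$ be bounded and measurable, with coordinates summing to one. Let $\Phi:E^M\to[-1,1]$ be measurable, and let $n\ge2$. There is a probability measure $\nu'$ supported on fewer than $N+n$ points such that*

$$\int\psi\,d\nu'=\int\psi\,d\nu,\qquad\int\Phi\,d\nu'^{\otimes M}\ge\int\Phi\,d\nu^{\otimes M}-\frac{3M^2\log(N+n)}{\sqrt n}.$$

*The points can be chosen in any prescribed set of full $\nu$-measure.*

**Proof.** Write $J(\nu)=\int\Phi\,d\nu^{\otimes M}$ and $\pi=\int\psi\,d\nu$. We first reduce to finite support.

Let $Y_1,Y_2,\dots$ be independent with law $\nu$. The mean $\pi$ lies in the relative interior of the convex hull of the support of $\psi(Y_1)$. Almost surely, the convex hull of finitely many $\psi(Y_i)$ therefore contains a relative neighborhood of $\pi$. The empirical measures $\nu_k$ satisfy $\int\psi\,d\nu_k\to\pi$ and $J(\nu_k)\to J(\nu)$ almost surely. Mixing $\nu_k$ with a vanishing proportion of a measure on those finitely many points corrects its $\psi$-mean exactly. We obtain a finitely supported $\nu_0$ with $\psi$-mean $\pi$ and with $J(\nu_0)$ arbitrarily close to $J(\nu)$.

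Put $a=1/\log(N+n)\in(0,1)$ and $\lambda=eM^2/(a\sqrt n)$. Among probability vectors on the support of $\nu_0$ with $\psi$-mean $\pi$, let $\nu'$ maximize

$$J(\nu')+\lambda\sum_y\nu'(y)^{1+a}.$$

The sum lies in $[0,1]$, so $J(\nu')\ge J(\nu_0)-\lambda$. Since $e<3$, it remains to bound the support.

Suppose that the support contains a set $S$ of $N+n$ points, and put $c_y=\nu'(y)^{(1-a)/2}$. There are orthonormal vectors $u_1,\dots,u_n\in\mathbb R^S$ with $\sum_yc_yu_r(y)\psi(y)=0$. Small moves in either direction along $(c_yu_r(y))_{y\in S}$ are feasible. The matrix $\Pi=\sum_ru_ru_r^\top$ has Frobenius norm $\sqrt n$.

The second partial derivatives of $J$ at a probability vector are bounded by $M^2$. By the Cauchy–Schwarz and Hölder inequalities, the sum of the $n$ second directional derivatives of $J$ is at least

$$-M^2\sum_{y,z\in S}c_yc_z|\Pi_{yz}|\ge-M^2\sqrt n\sum_{y\in S}\nu'(y)^{1-a}\ge-M^2\sqrt n\,(N+n)^a=-eM^2\sqrt n.$$

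The penalty contributes $\lambda a(1+a)n>eM^2\sqrt n$. Some feasible direction thus has a positive second derivative, which contradicts maximality. $\square$

**Proof of Theorem 2.** Put $L=MT/\epsilon$, $\kappa_0=M^2T/\epsilon$ and $n=\lceil C_1L^7\rceil$. For a large universal $C_1$ and $C_0=2C_1$, we have $\kappa_0\le\kappa$ and

$$\frac{6TM^2\log(Tn+1)}{\epsilon^2\sqrt n}\le\epsilon,\qquad MT\omega\le\epsilon,\quad\text{where }\omega=\frac{Tn\kappa_0}{\kappa}.\tag{A.3}$$

Write $F=F(\kappa)$, and suppose that $\mathbb P(U<F-2\epsilon)>\delta+3\epsilon$. We construct a model in which $U$ is not valid.

*Step 1: A test on script paths.* Use the process of Sec. 2.1 with $H_l=\{\rho_l>\kappa\}$. Take as its state the whole current script, together with the date on which it was drawn. Since $\rho_0=1$, the initial script is never followed, and we replace it by the single state $x_0$. We discard the null set of scripts for which $p_l(z_l)>0$ but $\rho_l(z_l,z_{l+1})\le\kappa$ for some $l$.

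For a state $s$ at date $l$ and a state $t$ at date $l+1$, write $x_s$ and $y_t$ for the positions at these dates. The transition kernel is

$$\tilde P_l(s,dt)=p_l(x_s)\delta_s(dt)+\rho_l(x_s,y_t)1\{\rho_l(x_s,y_t)\le\kappa\}\,\Lambda_{l+1}(dt).\tag{A.4}$$

Here $\Lambda_{l+1}$ is the law of a script drawn at date $l+1$ from a point with law $\mu_{l+1}$. We call $t$ *kept* or *new* accordingly. The recorded date distinguishes the two cases.

Let $G$ be the payoff of the rule that stops when $g_l=W_l$. Its mean under the script law $\tilde P$ is $F$.

For $M$ script paths, compute $U$ from their positions, with the labels and ratios of the original model. Let $B$ be the event that $U<F-2\epsilon$ and that $\rho_l(X_l^{(i)},X_{l+1}^{(j)})\le\kappa_0$ for all $l$ and all $i\ne j$. By (2) and Markov's inequality, $\tilde P^{\otimes M}(B)>\delta+2\epsilon$. Put

$$\Phi=1_B-\epsilon^{-2}(G^{(1)}-F)(G^{(2)}-F).$$

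Then $|\Phi|\le2\epsilon^{-2}$ and $\int\Phi\,d\tilde P^{\otimes M}>\delta+2\epsilon$.

*Step 2: Making the chain finite.* Suppose that the chain has been made finite up to date $l$ and follows (A.4) afterwards. Let it have $N_l$ states at date $l$, with probabilities $\pi_s>0$. Let $\nu$ be its law at date $l+1$.

Let $\psi_s(t)$ be the conditional probability that the predecessor of $t$ is $s$. For kept $t$, this is $1\{s=t\}$. For new $t$, it is proportional, as a function of $s$, to $\pi_s\rho_l(x_s,y_t)1\{\rho_l(x_s,y_t)\le\kappa\}$.

Apply Lemma A.1 to $\nu$, to $\psi$,and to $\epsilon^2/2$ times the conditional mean of $\Phi$ given the $M$ states at date $l+1$. Replace $\nu$ by $\nu'$, keeping the conditional law of a path given its state at that date. Since $\int\psi_s\,d\nu'=\pi_s$, the law up to date $l$ is unchanged. The new chain is Markov, with transition probabilities

$$q_l(s,t)=\nu'(t)\psi_s(t)/\pi_s,$$

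and it has $N_{l+1}<N_l+n$ states at date $l+1$.

After $T$ steps we have a finite chain $Q$ with at most $Tn$ states per date. By (A.3), the mean of $\Phi$ has fallen by at most $\epsilon$. Writing $Q(G)$ for the mean of $G$ under $Q$, this says that

$$Q^{\otimes M}(B)-\epsilon^{-2}(Q(G)-F)^2>\delta+\epsilon.$$

Consequently,

$$Q^{\otimes M}(B)>\delta+\epsilon,\qquad Q(G)>F-\epsilon.\tag{A.5}$$

*Step 3: Restoring the ratios.* For a new state $t$, there is $c_t>0$ such that

$$q_l(s,t)=c_t\rho_l(x_s,y_t)1\{\rho_l(x_s,y_t)\le\kappa\}\quad\text{for all }s.$$

For a kept state $t$, only $q_l(t,t)$ is positive. We write it as $c_t\rho_l(x_t,y_t)$, and then $c_t\le1/\kappa$.

For every kept $t$ and every $s\ne t$, add the entry $c_t\rho_l(x_s,y_t)1\{\rho_l(x_s,y_t)\le\kappa_0\}$. Each row sum increases by at most $\omega$. Divide all entries by $1+\omega$, and send the missing mass to an absorbing state with an arbitrary label. Give every other state the label of its position. This defines a model $Q'$.

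As path measures, $Q'\ge(1+\omega)^{-T}Q$. Hence $Q'^{\otimes M}\ge(1-\epsilon)Q^{\otimes M}$ by (A.3). The rule defining $G$ depends only on the date and the current state, so it is available in $Q'$. By (A.5), the price in $Q'$ exceeds $F-2\epsilon$.

Finally, take $M$ paths that have positive $Q$-probability and lie in $B$. Let $s$ be the state of path $i$ at date $l$, and let $t$ be the state of path $j$ at date $l+1$. The transition probability from $s$ to $t$ in $Q'$ is $c_t\rho_l(x_s,y_t)/(1+\omega)$. For $i=j$, this holds because $q_l(s,t)>0$. For $i\ne j$, it holds because $\rho_l(x_s,y_t)\le\kappa_0$.

The ratios (1) in $Q'$ are therefore exactly those used to define $B$. By (A.5), the certificate is below the price in $Q'$ with probability greater than $\delta$. This is a contradiction. $\square$

**Proof of Theorem 3.** Fix $l$. Let $a$ be a function of $X_l$ and let $\phi$ be a function of $(X_{l+1},\dots,X_T)$, both with values in $[0,b]$. Put

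$$e(x)=a(x)-\mathbb E[1_{H_l^c}\phi\mid X_l=x],\qquad S=S_l(a,\phi).$$

We show that

$$\mathbb E\big|\sqrt{S^+}-\|e\|_2\big|\le4b\gamma.\tag{A.6}$$

Let $R'=\min(R_l,\rho_l)1\{R_l\le\kappa\}$. Let $S'$ be obtained from $S$ by using $R'$ in place of $R_l^{ij}I_l^{ij}$, and let $h$ be its summand. Then $\mathbb E|S-S'|\le b^2\iint(R_l-\rho_l)^+$, with integration as in (5). Put

$$\tilde e(x)=a(x)-\int R'(x,y)\,\mathbb E[\phi\mid X_{l+1}=y]\,\mu_{l+1}(dy).$$

We have

$$0\le\tilde e(x)-e(x)\le b\int(\rho_l-R_l)^+(x,y)\,\mu_{l+1}(dy)\le b.$$

Since $\mathbb E[S']=\int e\tilde e\,d\mu_l$, it follows that

$$\mathbb E|S-S'|+\big|\mathbb E[S']-\|e\|_2^2\big|\le b^2\theta,\qquad\|\tilde e\|_2\le\|e\|_2+b\sqrt\theta.$$

The conditional mean of $h$ given its first path has $L^2$ norm at most $b\|\tilde e\|_2$. Given its second path, the conditional mean is bounded by

$$b\|e\|_1+b\int|e(x)|\rho_l(x,X_{l+1})\,\mu_l(dx).$$

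By (2) and Jensen's inequality, this has $L^2$ norm at most $2b\|e\|_2$. Also, $\mathbb E[h^2]\le b^4(1+\kappa)\le2\kappa b^4$. Hoeffding's decomposition of $S'$ therefore gives

$$\sqrt{\operatorname{Var}(S')}\le\frac{3b\|e\|_2+b^2\sqrt\theta}{\sqrt M}+\frac{b^2\sqrt{8\kappa}}M.$$

Combining these estimates,

$$\mathbb E\big|S-\|e\|_2^2\big|\le3b\gamma\|e\|_2+4b^2\gamma^2.$$

If $\|e\|_2\ge4b\gamma$, divide by $\|e\|_2$. Otherwise use $|\sqrt u-\sqrt v|\le\sqrt{|u-v|}$ and Jensen's inequality. In both cases (A.6) follows.

Apply (A.6) to $e_l$ with $b=T$ and to $-e_l'$ with $b=1$. The first two terms of (6) then estimate $\mathbb E[\xi_0]+\mathcal R$ with mean absolute error at most

$$\tfrac12(T+1)\gamma+4(T^2+T^3)\gamma\le7T^3\gamma.$$

By Lemma 2,

$$V_0\le F(H)\le\mathbb E[\xi_0]+\mathcal R\le F(H)+2\mathcal R.$$

Markov's inequality gives the level. When $R=\rho$, we have $F(H)=F(\kappa)$, which gives the second assertion. $\square$

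**Proof of Theorem 4.** Choose $0<\beta<2$ with $|\alpha_l-2|>\beta$ for all $l$. Put $\kappa=M^{2-\beta}$ and $N=\lceil M^{2+\beta}\rceil$. Lemma 1 gives

$$F(\kappa)\le F^*+2\sum_{l:\alpha_l<2}\mathbb P(\rho_l>\kappa)=F^*+o(1).$$

Part (b) now follows from Theorem 3 and Lemma 2. For (a), we use a resampling argument of the kind found in Barber [2020] and Wu and Rus [2026]. Here the resampled model must also reproduce the densities.

*Step 1: A random model.* Call a transition with $\alpha_l<2$ a *joint*. Cut $(X_1,\dots,X_T)$ at the joints into pieces $Z_1,\dots,Z_r$, with laws $\lambda_1,\dots,\lambda_r$. Let $k_b(Z_b,Z_{b+1})$ be the value of $\rho_l1\{\rho_l\le\kappa\}$ at the $b$th joint. The measure

$$P^\circ=\prod_{b<r}k_b\cdot\bigotimes_{b\le r}\lambda_b$$

is the restriction of the path law $P$ to the event that $\rho_l\le\kappa$ at all joints. Its mass $z$ tends to one.

Independently draw $N$ pieces from each $\lambda_b$ and, if $z<1$, draw $N$ whole paths from $(P-P^\circ)/(1-z)$. Call all these objects *strands*. Give a selection of one piece from each pool the weight $N^{-r}\prod_bk_b$, and let $\hat z$ be the total weight.

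In the model $Q$, with probability $z$ we choose a selection in proportion to its weight, or arbitrarily if $\hat z=0$. Otherwise we choose one of the whole paths uniformly. The state is the current strand together with a point $u$ on a circle of length one. The label is the position on the strand.

The point $u$ is drawn uniformly on entering a strand. At each step along a strand it moves by a uniform amount in $[0,\ell]$, where $\ell=\min(1,N/\rho_l)$ and $\rho_l$ is evaluated on that step. This defines a Markov chain in which $u$ is always uniform and independent of the strand.

Supply the following approximate densities, with $\rho_l$ evaluated at the labels. For states on the same strand, $R_l=\rho_l1\{u'-u\in[0,\ell]\}$. For states on different strands, $R_l=\rho_l1\{\rho_l\le N\}$. Put $R_0=1$.

*Step 2: Condition (5) holds with probability tending to one.* By (2), Bernstein's inequality and a union bound, all row and column averages of the sampled matrices $k_b$ are at most $1+M^{-\beta/2}$, except with probability $O(Ne^{-M^\beta/3})$. On this event $\hat z\le1+o(1)$. Since $\mathbb E[\hat z]=z$ and $\hat z\le\kappa^T$, we get $\hat z\to1$ in probability.

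Write $m_i/N$ for the probability under $Q$ of using piece $i$. With probability tending to one, the row and column bounds give $m_i\le1+o(1)$ for all $i$. The average of $m_i$ in each pool is $z$, so the average of $|m_i-1|$ tends to zero.

Let $J$ be the law of two consecutive states under $Q$, and let $\tilde J$ be $R_l$ times the product of its marginals. We show that $\|J-\tilde J\|_1\to0$ in probability. In taking expectations over the strands, we use the bound $m_i\le2$.

- *Pairs involving a whole path.* Their $J$-mass is $1-z$. The $\tilde J$-mass of such pairs on the same strand is at most $(1-z)^2$. For different strands it has expectation $O(1-z)$, by (2) and $P-P^\circ\le P$.
- *Pairs of pieces at a joint.* Here $J\le(1+o(1))k_b/N^2$, and these two measures have masses tending to one, so they are close. The part of $\tilde J$ with $\rho_l\le\kappa$ is $k_b(i,j)m_im_j/N^2$. It is also close to $k_b/N^2$, because the row and column averages are bounded. The rest of $\tilde J$ has expected mass at most $4\mathbb P(\rho_l>\kappa)\to0$.
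- *Pairs of pieces at other dates.* For different pieces, $J$ vanishes and $\tilde J$ has expected mass at most $4\mathbb P(\rho_l\le N)\to0$. On a single piece $i$, both measures are uniform on the same band of pairs $(u,u')$. Their masses are $m_i/N$ and $m_i^2\min(\rho_l/N,1)/N$. The sum of the absolute differences tends to zero.

*Step 3: The data cannot be distinguished.* Draw $m\le M$ selections of pieces, and average over the pools. Restrict to the event that no piece is used twice. The resulting law of the labels has, with respect to $(P^\circ/z)^{\otimes m}$, a density at least

$$c\,\mathbb E\big[(\hat z/z)^{-m}\mid\text{planted paths}\big],\qquad c=1-TM^2/N.$$

Here the pieces of the $m$ given paths are *planted* in the first $m$ places of the pools.

Let $D$ be the conditional expected weight of the selections that use a planted piece. The other selections contribute at most $z$. By Jensen's inequality, the density is at least $c-mD/z$.

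To bound $\mathbb E[D]$, expose the pieces of a selection in order. A piece that is unplanted, or is the first one taken from its planted path, is independent of the preceding pieces. Its law is at most $\lambda_b/z$, so by (2) its incoming factor $k_{b-1}$ has conditional mean at most $1/z\le2$. Any other incoming factor is at most $\kappa$.

At each place there are at most $N$ unplanted choices, $m$ first choices and $r$ repeated choices. Their total weights are thus at most $2$, $2m/N$ and $r\kappa/N$. At least one first choice is required, and $\kappa\le N$. Hence $\mathbb E[D]\le C_TM/N$ for a constant $C_T$.

The missing mass is therefore $O(M^2/N)=o(1)$. Among the whole paths, a repeat has probability at most $M^2/N$. It follows that $M$ paths from the random model can be coupled with $M$ paths from $P$ so that, with probability tending to one, the labels agree and no strand is shared. By (2), all entries $\rho_l(X_l^{(i)},X_{l+1}^{(j)})$ with $i\ne j$ are at most $N$, except with probability $TM^2/N$. Outside these exceptional events, the supplied numbers $R_l^{ij}$ agree as well.

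*Step 4: The price.* The optimal rule for $F^*$ uses only the date and the current piece, so it is available in $Q$. Let $G$ be its payoff. Step 3, applied to two paths, gives

$$\mathbb E[(Q(G)-F^*)^2]=\mathbb E[(G^{(1)}-F^*)(G^{(2)}-F^*)]\to0.$$

With probability tending to one, $(Q,R)$ thus satisfies (5) and has price at least $F^*-\epsilon$. In each such model, $U<F^*-\epsilon$ has probability at most $\delta$. Step 3 transfers this bound to $P$, up to $o(1)$. $\square$

## References

Agarwal, A. and Juneja, S. [2015] Nearest neighbor based estimation technique for pricing Bermudan options, *Int. Game Theory Rev.* **17**(1), 1540002.

Andersen, L. and Broadie, M. [2004] Primal-dual simulation algorithm for pricing multidimensional American options, *Manag. Sci.* **50**(9), 1222–1234.

Bansal, N. [2019] On a generalization of iterated and randomized rounding, in *Proc. 51st ACM Symposium on Theory of Computing*.

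Barber, R. F. [2020] Is distribution-free inference possible for binary regression? *Electron. J. Stat.* **14**(2), 3487–3524.

Bayer, C. and Teichmann, J. [2006] The proof of Tchakaloff's theorem, *Proc. Amer. Math. Soc.* **134**(10), 3035–3040.

Belomestny, D., Kaledin, M. and Schoenmakers, J. [2020] Semitractability of optimal stopping problems via a weighted stochastic mesh algorithm, *Math. Financ.* **30**(4), 1591–1616.

Broadie, M. and Glasserman, P. [1997] Pricing American-style securities using simulation, *J. Econ. Dynam. Control* **21**(8), 1323–1352.

Broadie, M. and Glasserman, P. [2004] A stochastic mesh method for pricing high-dimensional American options, *J. Comput. Financ.* **7**(4), 35–72.

Brown, D. B., Smith, J. E. and Sun, P. [2010] Information relaxations and duality in stochastic dynamic programs, *Oper. Res.* **58**(4), 785–801.

Chatterjee, S. and Diaconis, P. [2018] The sample size required in importance sampling, *Ann. Appl. Probab.* **28**(2), 1099–1135.

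Goldberg, D. A. and Chen, Y. [2018] Polynomial time algorithm for optimal stopping with fixed accuracy, preprint, arXiv:1807.02227.

Kong, A., McCullagh, P., Meng, X.-L., Nicolae, D. and Tan, Z. [2003] A theory of statistical models for Monte Carlo integration, *J. R. Stat. Soc. B* **65**(3), 585–604.

Paninski, L. [2008] A coincidence-based test for uniformity given very sparsely sampled discrete data, *IEEE Trans. Inf. Theory* **54**(10), 4750–4755.

Rhee, C.-H. and Glynn, P. W. [2015] Unbiased estimation with square root convergence for SDE models, *Oper. Res.* **63**(5), 1026–1043.

Wu, Y. and Rus, V. [2026] Certifying the optimality of a stopping policy, preprint, arXiv:2612.47818.

Zheng, J. X. [1996] A consistent test of functional form via nonparametric estimation techniques, *J. Econometrics* **75**(2), 263–289.
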